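# HOW SIMPLY CAN THE GWT BOUNDS BE PROVED? TWO SCALAR INEQUALITIES SUFFICE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A semantic ID (SID) turns the prediction of an item into a sequence of token predictions. Anonymous (2026) showed that, for output heads of restricted rank, the best attainable excess log-loss is bounded on both sides by a gain-weighted spectral tail (GWT). Their proof integrates the softmax Hessian along a path of distributions and shows that the whole path stays away from the boundary of the simplex. We prove the same theorem, with the same hypotheses and constants, without the Hessian or the path. Two scalar inequalities for the exponential are summed over tokens, one projection accounts for the rank restriction, and predictive gain enters as the case of rank zero. All steps are proved in full.

## 1 INTRODUCTION

A generative recommender names the next item by emitting its code one token at a time (Rajput et al., 2023). Each token is chosen by a softmax head, and a head of low rank can follow only a few of the directions in which the true logits vary. Theorem 2 of Anonymous (2026), hereafter *the source paper*, quantifies the cost. Under a probability floor $\epsilon$ and a realizability condition, the best excess log-loss lies between $2\epsilon$ and $1/(2\epsilon)$ times a sum of spectral tails weighted by predictive gain.

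We ask: *How much of the geometry of softmax does this theorem need?* The answer is that normalization suffices. If $q$ and $s$ are positive probability vectors and $\delta=\log s-\log q$, then $\sum_a q_ae^{\delta_a}=1$. Bounding each exponential from below and from above gives the two KL estimates that the theorem requires.

The simplification has three parts:

- **KL bounds by summation.** Both estimates involve only the two distributions being compared, so no intermediate distribution has to be constructed or controlled.
- **One projection.** A single projection removes the model's features and the softmax normalizer together. A one-line comparison of weights then gives the spectral tail.
- **Gain as rank zero.** The comparison between gain and logit variance is read off from the risk bounds at rank zero.

## 2 RELATED WORK

**Rank-restricted heads.** Yang et al. (2018) identified the softmax bottleneck, and Ganea et al. (2019) and Godey et al. (2024) related it to singular values. The source paper applies spectral approximation at each parent of a code tree. Its proof is the only one of this theorem that we know. We keep its overall plan: compare KL with a squared distance, minimize that distance, and normalize by the gain using two constant predictors. The eigenvalue inequality in the second step is due to Fan (1949), and we include its standard proof.

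**KL divergence and logit distance.** Golowich et al. (2025) and Nielsen et al. (2026) bound KL by half the squared logit distance. Nielsen et al. also prove, by a coordinatewise argument, a lower bound with constant $\epsilon/(4\log^2\epsilon)$. The theorem needs the sharper constants $1/4$ and $\epsilon/2$. Karim et al. (2026, Appendix D.4) obtain $1/4$ through the softmax Hessian, as the source paper does.

**Scalar bounds for the exponential.** Comparing KL with squared log-ratios by expanding the exponential goes back at least to Barron & Sheu (1991). Our upper KL estimate is a form of the lemma of Hoeffding (1963). We derive it from a scalar inequality that Delyon (2009) used for concentration bounds. None of these inequalities is new. Our contribution is the proof of the GWT bounds that they make possible.

## 3 CODES, SPECTRA, AND THE GWT BOUNDS

We use the source paper's setting and notation. Norms are Euclidean, and logarithms are natural and act coordinatewise on vectors.

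### 3.1 TOKEN LAWS AND GAINS

Let $Y$ be an item from a finite catalog, $C$ a context, and $X$ the model's input, with

$$\mathbb P(Y\in\cdot\mid C,X)=\mathbb P(Y\in\cdot\mid C). \tag{1}$$

An injective code $\phi$ writes $Y$ as tokens $(A_1,\dots,A_m)$, with prefixes $P_i=(A_1,\dots,A_i)$. A *parent* at level $i$ is a prefix $p$ with $\rho_i(p)=\mathbb P(P_{i-1}=p)>0$. Its *children* are the $B_{i,p}$ tokens that can follow it. All vectors at $p$ are indexed by these children.

Write $\mathbb E_p$ for expectation given $P_{i-1}=p$, and $q_{i,p}(c)$ for the law of $A_i$ given $C=c$ and $P_{i-1}=p$. We assume throughout that **every entry of $q_{i,p}(C)$ is at least $\epsilon>0$**, almost surely given $P_{i-1}=p$. The marginal child law and the *predictive gain* are

$$\bar q_{i,p}=\mathbb E_p\,q_{i,p}(C),\qquad G_i=\sum_p\rho_i(p)\,\mathbb E_p\,\mathrm{KL}\big(q_{i,p}(C)\,\|\,\bar q_{i,p}\big). \tag{2}$$

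### 3.2 LOGIT SPECTRA

Let $\ell_{i,p}(c)$ be $\log q_{i,p}(c)$ minus the average of its entries. Given $P_{i-1}=p$, the bounded vector $\ell_{i,p}(C)\in\mathbf 1^\perp$ has mean $\mu_{i,p}$ and covariance $K_{i,p}$. Choose an orthonormal eigenbasis $v_{i,p,j}$ of $K_{i,p}$ on $\mathbf 1^\perp$, with eigenvalues $\lambda_{i,p,1}\ge\dots\ge\lambda_{i,p,B_{i,p}-1}\ge0$. Ties may be resolved in any way. For an integer $r\ge0$, the *tail* and *tail fraction* are

$$T_i(r)=\sum_p\rho_i(p)\sum_{j>r}\lambda_{i,p,j},\qquad \tau_i(r)=\frac{T_i(r)}{T_i(0)}. \tag{3}$$

Empty sums are zero, and $\tau_i(r)=0$ when $T_i(0)=0$. In every case $T_i(r)=\tau_i(r)T_i(0)$. The *projected logits* are

$$\ell^{(r)}_{i,p}(c)=\mu_{i,p}+\sum_{j\le\min\{r,\,B_{i,p}-1\}}\big\langle \ell_{i,p}(c)-\mu_{i,p},\,v_{i,p,j}\big\rangle\, v_{i,p,j}. \tag{4}$$

### 3.3 PREDICTORS AND EXCESS LOSS

A *rank-$r$ predictor* $f$ uses, at each parent, a head

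$$\widehat q_{i,p}(x)=\operatorname{softmax}\big(\beta_{i,p}+V_{i,p}h_{i,p}(x)\big),\qquad V_{i,p}\in\mathbb R^{B_{i,p}\times r}, \tag{5}$$

where the features $h_{i,p}$ may be nonlinear. Its item probability $\widehat q_f(y\mid x)$ is the product of the token probabilities along $\phi(y)$. Its risk at level $i$ is

$$\mathcal R_i(f)=\sum_p\rho_i(p)\,\mathbb E_p\,\mathrm{KL}\big(q_{i,p}(C)\,\|\,\widehat q_{i,p}(X)\big). \tag{6}$$

For any class $\mathcal M_r$ of such predictors, possibly with shared parameters, define

$$\mathcal R_\phi(f)=\mathbb E[-\log\widehat q_f(Y\mid X)]-\mathrm H(Y\mid C),\qquad \mathrm{App}_r(\mathcal M)=\inf_{f\in\mathcal M_r}\mathcal R_\phi(f). \tag{7}$$

### 3.4 THE BOUNDS

Theorem 1 below is Theorem 2 of the source paper.

**Theorem 1(a) (informal: the cost of low rank).** If an optimal predictor also respects the floor $\epsilon$, then

$$\mathrm{App}_r(\mathcal M)\ge2\epsilon\sum_iG_i\tau_i(r). \tag{8}$$

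**Theorem 1(b) (informal: what projection achieves).** If some member of the class outputs all the projected logits, then

$$\mathrm{App}_r(\mathcal M)\le\frac1{2\epsilon}\sum_iG_i\tau_i(r). \tag{9}$$

Dividing the common sum by $\sum_iG_i$, when that is positive, gives GWT. Taking $C=X$ to be the observed history gives the history-conditioned bounds in the source paper's Appendix D.2. Appendix A contains the formal statements, including the levelwise inequalities, and the complete proof.

## 4 COMPARING THE TWO PROOFS

The analytic input to our proof consists of two inequalities, valid for every real $x$:

$$e^x\ \ge\ 1+x+\tfrac12\min\{1,e^x\}\,x^2, \tag{10}$$

$$e^x\ \le\ e^{x^2/6}\big(1+x+x^2/3\big). \tag{11}$$

Each is checked by one elementary computation. Table 1 shows what they replace. The largest saving is in the lower bound. Multiplying (10) by $q_a$ at $x=\log(s_a/q_a)$ produces the weight $\min\{q_a,s_a\}$, which is exactly the quantity that the hypothesis bounds by $\epsilon$.

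Table 1: Steps in the two proofs.

| Step | Source paper, Appendix C.3 | This paper |
|---|---|---|
| Lower KL bound | Bregman representation, lower Hessian bound on centered vectors, integration along a logit segment, and Hölder's inequality to preserve the floor on that segment | Sum (10) over children |
| Upper KL bound | Upper Hessian bound and integration along the segment | Sum (11) over children |
| Rank restriction | Projection of centered logits, then the Ky Fan principle (cited) | Projection of log probabilities, then the same principle (proved in one line) |
| Gain | Curvature bounds applied again, to two constant predictors | The risk bounds at $r=0$, for the same two predictors |

## 5 SCOPE AND LIMITATIONS

We simplify the proof and leave the statement unchanged. Part (a) still assumes a floor on the fitted probabilities, and part (b) still assumes realizability. Neither part concerns what training finds.

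A comparison between KL and squared logit distance cannot be avoided, because it is a limiting case of the formal theorem. Take one level, $r=0$, and two contexts of probabilities $\eta$ and $1-\eta$. Give them child laws $q,s\ge\epsilon$ with centered logits $z,\widehat z$, so that $T_1(0)=\eta(1-\eta)\|z-\widehat z\|^2$. Apply (12) to the constant predictor $s$ and (13) to the mean logits. Dividing by $\eta$ and letting $\eta\to0$ yields

$$\tfrac\epsilon2\|z-\widehat z\|^2\le\mathrm{KL}(q\,\|\,s)\le\tfrac14\|z-\widehat z\|^2 .$$

## 6 CONCLUSIONS AND FUTURE WORK

The GWT bounds follow from two scalar inequalities and one projection at each parent. The proof uses the probability floor only to replace the weights $\min\{q_a,s_a\}$ by $\epsilon$. Retaining those weights may lead to diagnostics that are more informative when some tokens are rare.

### AI use statement

This paper was written by an AI model. The proofs have not been checked by a proof assistant.

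## A PROOFS

### A.1 FORMAL STATEMENTS

Assume (1) and the floor $\epsilon$ on the true child probabilities, and fix an integer $r\ge0$. Conditions at a parent $p$ are required almost surely given $P_{i-1}=p$.

**Theorem 1(a): lower bound.** Suppose that the level-$i$ heads of $f$ have the form (5) and that every entry of each $\widehat q_{i,p}(X)$ is at least $\epsilon$. Then

$$\mathcal R_i(f)\ \ge\ \frac\epsilon2T_i(r)\ \ge\ 2\epsilon\,G_i\tau_i(r). \tag{12}$$

If $\mathcal M_r$ has a minimizer, or a minimizing sequence, that satisfies this floor at all levels, then (8) holds.

**Theorem 1(b): upper bound.** Suppose that one predictor $f^{(r)}\in\mathcal M_r$ has logits $\ell^{(r)}_{i,p}(C)$ at every level and parent. Then

$$\mathcal R_i(f^{(r)})\ \le\ \frac14T_i(r)\ \le\ \frac{G_i\tau_i(r)}{2\epsilon}, \tag{13}$$

and (9) holds.

### A.2 KL BOUNDS BY SUMMATION

**Lemma 2.** For $q=\operatorname{softmax}(z)$ and $s=\operatorname{softmax}(\widehat z)$,

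$$\frac12\sum_a\min\{q_a,s_a\}(\log q_a-\log s_a)^2\ \le\ \mathrm{KL}(q\,\|\,s)\ \le\ \frac14\|z-\widehat z\|^2. \tag{14}$$

**Proof.** Inequality (10) is Taylor's theorem with the Lagrange remainder. For (11), note that $1+x+x^2/3>0$ and

$$\frac{d}{dx}\Big[\log\big(1+x+x^2/3\big)-x+x^2/6\Big]=\frac{x^3}{9(1+x+x^2/3)} .$$

The bracket is therefore smallest at $x=0$, where it vanishes.

Put $\delta=\log s-\log q$ and $D=\mathrm{KL}(q\,\|\,s)$, so that $\sum_aq_ae^{\delta_a}=1$ and $\sum_aq_a\delta_a=-D$. Averaging (10) at $x=\delta_a$ with weights $q_a$ gives

$$1\ \ge\ 1-D+\tfrac12\sum_a\min\{q_a,s_a\}\,\delta_a^2,$$

which is the lower bound.

Next write $[\min\delta,\max\delta]=[b-M,\,b+M]$. Averaging (11) at $x=\delta_a-b$, and using $x^2\le M^2$ and then $1+t\le e^t$, gives

$$e^{-b}\ \le\ e^{M^2/6}\big(1-D-b+M^2/3\big)\ \le\ e^{-D-b+M^2/2}.$$

Hence $D\le M^2/2$. Since $\delta$ and $\widehat z-z$ differ by a constant vector, $2M$ is a difference of two entries of $\widehat z-z$. Thus $4M^2\le2\|z-\widehat z\|^2$, and the upper bound follows. □

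### A.3 SPECTRAL BOUNDS

In the next two paragraphs we fix a parent and drop the subscripts $i,p$ and the arguments $C,X$.

**An arbitrary head.** Take a head of the form (5) with $\widehat q\ge\epsilon$. Let $Q$ be the orthogonal projection onto the vectors orthogonal to $\mathbf 1$ and to the columns of $V$. Then $Q\log q=Q\ell$ and $Q\log\widehat q=Q\beta$. With $w_j=\|Qv_j\|^2$,

$$\frac2\epsilon\,\mathbb E_p\mathrm{KL}(q\,\|\,\widehat q)\ \ge\ \mathbb E_p\|\log q-\log\widehat q\|^2\ \ge\ \mathbb E_p\|Q\ell-Q\beta\|^2\ \ge\ \operatorname{tr}(QKQ)=\sum_j\lambda_jw_j .$$

The first inequality is Lemma 2. The second holds because $Q$ is a contraction. The third holds because mean squared distance from a constant is at least the total variance.

The last sum is at least $\sum_{j>r}\lambda_j$. This is trivial for $r\ge B-1$. Otherwise, $0\le w_j\le1$ and $\sum_jw_j=\operatorname{rank}Q\ge B-1-r$ give

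$$\sum_{j\le r}\lambda_jw_j\ \ge\ \lambda_{r+1}\sum_{j\le r}w_j\ \ge\ \lambda_{r+1}\sum_{j>r}(1-w_j)\ \ge\ \sum_{j>r}\lambda_j(1-w_j),$$

and we add $\sum_{j>r}\lambda_jw_j$ to both ends. Averaging over parents shows that any rank-$r$ heads respecting the floor satisfy

$$\mathcal R_i\ \ge\ \tfrac\epsilon2\,T_i(r). \tag{15}$$

**The projected logits.** By (4), $\mathbb E_p\|\ell-\ell^{(r)}\|^2=\sum_{j>r}\lambda_j$. Lemma 2 and averaging over parents show that the logits $\ell^{(r)}$ have risk

$$\mathcal R_i\ \le\ \tfrac14\,T_i(r). \tag{16}$$

**Gain as rank zero.** Neither (15) nor (16) requires membership in $\mathcal M_r$, so we may apply both at $r=0$. The constant heads $\bar q_{i,p}$ respect the floor and have risk $G_i$. The rank-zero projected logits are $\mu_{i,p}$, and by (2) their risk is $G_i+\sum_p\rho_i(p)\,\mathrm{KL}(\bar q_{i,p}\,\|\operatorname{softmax}\mu_{i,p})\ge G_i$. Therefore $\frac\epsilon2T_i(0)\le G_i\le\frac14T_i(0)$. Multiplying by $\tau_i(r)$ gives

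$$\tfrac\epsilon2\,T_i(r)\ \le\ G_i\tau_i(r)\ \le\ \tfrac14\,T_i(r). \tag{17}$$

**Adding the levels.** By (1), the law of $A_i$ given $(C,X,P_{i-1})$ is $q_{i,P_{i-1}}(C)$. So $\mathcal R_i(f)$ is the expected log-ratio of the true and fitted probabilities of $A_i$. Because $\phi$ is injective, these probabilities multiply over levels to $\mathbb P(Y\mid C)$ and $\widehat q_f(Y\mid X)$. Hence $\mathcal R_\phi(f)=\sum_i\mathcal R_i(f)$.

**Proof of Theorem 1(a).** Inequality (15) and the right half of (17) give (12). Summing over levels for the minimizer, or along the minimizing sequence, gives (8). □

**Proof of Theorem 1(b).** Inequality (16) and the left half of (17) give (13). Summing over levels and using $\mathrm{App}_r(\mathcal M)\le\mathcal R_\phi(f^{(r)})$ gives (9). □
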